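# Pattern Orderings with Optimal Average Prefix Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mielikäinen and Mannila showed that, when frequencies are estimated by maximums of superpattern frequencies, each prefix of the greedy pattern ordering achieves a fraction $1-1/e\approx0.632$ of the best decrease of loss for its length. If running time is disregarded, a fraction $0.728$ is known to be attainable. We determine the best fraction attainable on average, when the prefix of length $k$ has weight $1/k$. It is an explicit constant $c_*\approx0.8506$. Whenever the decrease of loss is monotone and submodular, a single ordering attains $c_*$ on every range of lengths, up to an error that vanishes as the ratio of the endpoints grows. For general partially ordered pattern collections no larger constant is possible. We also give a random ordering that keeps the guarantee $1-1/e$ on every prefix and attains the average $0.848$ up to the same error, both in expectation. Our constructions take exponential time in general.

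## 1 Introduction

An ordered pattern collection lets its reader decide how much of it to inspect. Mielikäinen and Mannila [1] proposed ordering the patterns greedily by the decrease of loss in frequency estimation. Their main theorem says that, for a natural estimation method, the first $k$ patterns achieve at least $1-1/e$ of the decrease achieved by the best $k$ patterns. We call this fraction the *ratio* of the prefix.

Better orderings exist. Bienkowski et al. [2] construct, in exponential time, an ordering with all ratios at least $1/1.373\approx0.728$. They also show that on some instances every ordering has a prefix of ratio at most $0.8$.

In this paper we ask how good a typical prefix can be. A reader who does not know even the order of magnitude of the number of patterns needed is modelled by giving length $k$ the weight $1/k$. The best bound on the resulting average that we know to follow from earlier work is $0.728$. We show that over long ranges of lengths the exact answer is

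$$c_*=\min_{0<\beta<1}\ \max_{r>1}\ \frac{(1-r^{-\beta})(1-r^{\beta-1})}{\beta(1-\beta)(1-1/r)^{1-\beta}\ln r}\approx0.8506 .$$

Let $H(a,b)=\sum_{k=a}^b1/k$. Our results are the following.

- If the decrease of loss is monotone and submodular, as it is in the theorem of [1], then one ordering has average ratio at least $c_*-O(1/H(a,b))$ on all ranges $a\le k\le b$ simultaneously (Theorem 1).
- Under the same assumption, a simple random ordering has expected ratio above $1-1/e$ on every prefix, and expected average ratio at least $0.848-O(1/H(a,b))$ on every range (Theorem 2).
- For each range there is a partially ordered pattern collection on which no ordering has average ratio above $c_*+O(1/H(a,b))$ (Theorem 3).

As in [2], the orderings require exact solutions to subset selection problems. We do not improve the constant $0.728$ for the worst prefix.

Section 2 recalls the setting and earlier work. Section 3 gives the algorithm and analyzes it for general losses. Section 4 proves the three theorems. The numerical facts are collected in Section 5, and Section 6 concludes.

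## 2 Background and Related Work

Let $\mathcal P$ be a collection of $n$ patterns with frequencies $fr:\mathcal P\to[0,1]$. An estimation method $\psi$ estimates all frequencies from those of a subcollection $\mathcal S$, and a loss function scores the estimates. Write $\ell(\mathcal S)$ for the resulting loss and $\Delta(\mathcal S)=\ell(\emptyset)-\ell(\mathcal S)$ for its decrease. The function $\Delta$ is *monotone* if adding a pattern never lowers it. It is *submodular* if the gain from adding a given pattern never grows when $\mathcal S$ grows. We exclude the trivial case $\Delta\equiv0$.

For monotone submodular functions, the greedy guarantee $1-1/e$ is due to Nemhauser, Wolsey and Fisher [3]. Feige [4] showed that no better constant is possible in polynomial time unless P = NP. Orderings without a time limit are studied under the name of incremental maximization [5,6,2].

Averaging the ratio over a random cardinality was proposed by Rubinstein and Zhao [7]. They prove that the greedy algorithm is asymptotically optimal among efficient algorithms for every distribution. They report the numerical value $0.6808$ for a cardinality that is log-uniform over a range of ratio 600. The obstacle in their setting is computation. In ours it is the requirement that the solutions be nested.

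Several of our ingredients are known. Adding optimal groups of elements goes back to [3], and Lemma 1 is a form of the interpolation bound in [2]. Geometrically growing sizes with a random offset are standard in online bidding and incremental optimization [8,6]. Our hard instance extends the rows-and-columns example of [2] to many scales. What we add is the proof that power laws are the worst case for the average ratio, and the determination of the best average in that case.

## 3 Ordering Patterns in Batches

Throughout this section $\Delta$ is monotone and submodular. Let $v_k$ be the largest value of $\Delta$ on at most $k$ patterns. Then $v_1>0$, the sequence $v_k$ is nondecreasing, and by submodularity $v_k/k$ is nonincreasing.

For an ordering, let $u_k$ be the value of its first $k$ patterns, with $u_k=\Delta(\mathcal P)$ for $k\ge n$. Define the ratios and their average by

$$\rho_k=\frac{u_k}{v_k},\qquad A(a,b)=\frac1{H(a,b)}\sum_{k=a}^b\frac{\rho_k}{k}.$$

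We allow repetitions and idle steps in a sequence of patterns, since deleting them lowers no $u_k$.

The following algorithm has a parameter $r\ge2$.

```
ORDER-IN-BATCHES(P, Δ, r)
1  draw θ, U_0, U_1, ... independently and uniformly from [0,1)
2  S ← ∅
3  for j ← 0, 1, 2, ... until S = P
4     do x_j ← r^(j+θ−2);  K_j ← ⌊x_j + U_j⌋
5        B ← a subset of P \ S of size min(K_j, |P \ S|) maximizing Δ(S ∪ B)
6        append the patterns of B to S, always taking one of largest gain
7  return the patterns in the order in which they were appended
```

The first $k$ patterns are found with $n^{O(k)}$ evaluations of the loss when $r$ is fixed. For the analysis we let the loop run forever, padding with idle steps. Thus batch $j$ ends at position $s_j=K_0+\dots+K_j$.

**Lemma 1.** *Suppose that a batch of size $K$ is appended to $\mathcal S$, and let $\mathcal S_m$ be the collection after $m\le K$ of its steps. For every $k\ge1$,*

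$$\Delta(\mathcal S_m)\ge\Delta(\mathcal S)+\frac{m}{\max\{K,k\}}\bigl(v_k-\Delta(\mathcal S)\bigr).$$

*Proof.* When any set is appended greedily, the successive gains are nonincreasing. Hence an initial fraction of the steps yields at least that fraction of the total gain. Applying this to an optimal set of $k$ patterns shows that the best batch gains at least $\min\{1,K/k\}(v_k-\Delta(\mathcal S))$. Applying it to the batch gives the claim. □

We write $\gamma=1-\beta$, $L=\ln r$, $g(z)=1-e^{-z}$, and

$$J(\beta,L)=\frac{g(\beta L)\,g(\gamma L)}{\beta\gamma L\,g(L)^\gamma}.$$

This is the expression in the definition of $c_*$. The next lemma is proved in Section 5.

**Lemma 2.** *(i) Both partial derivatives of $J$ vanish at a point $(\beta_*,L_*)\in[0.63,0.65]\times[2.225,2.28]$, and $J(\beta_*,L_*)=c_*\in(0.8505,0.8507)$.*

*(ii) There is $\beta\in(0,1)$ with $\partial_\beta J(\beta,\ln8)=0$ and $J(\beta,\ln 8)>0.848$.*

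The sequence $v_k$ may be very irregular. The following lemma shows that, on average, this cannot make the algorithm's guarantee worse than for a power law.

**Lemma 3.** *Let $0<\beta<1$ and $\partial_\beta J(\beta,L)=0$. For all $1\le a\le b$, the output of ORDER-IN-BATCHES satisfies*

$$\mathbb E\sum_{k=a}^b\frac{\rho_k}k\ge J(\beta,L)\,H(a,b)-O(1),$$

*where the implied constant depends only on $r$.*

*Proof.* We first remove the rounding. Let $V$ be the piecewise linear interpolation of $v_0=0,v_1,v_2,\dots$. Then $V$ is nondecreasing and $V(t)/t$ is nonincreasing. Extend the definition of $x_j$ to all integers $j$, and put $y_j=\sum_{i\le j}x_i=rx_j/(r-1)$. Let $\Lambda$ be the piecewise linear function through the points $(y_j,V(x_j))$. Since $x_j=\Theta(t)$ for $t\in[y_{j-1},y_j]$, we have $\Lambda(t)=O(V(t))$ and $0\le\Lambda'(t)=O(V(t)/t)$.

Let $t'=y_{j-1}+\alpha x_j$ be large, with $0\le\alpha\le1$. Then $s_{j-1}+\alpha K_j\le t'+j+1$. By Lemma 1, every integer $k\ge t'+j+1$ satisfies

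$$u_k\ge(1-\alpha)v_{K_{j-1}}+\alpha v_{K_j}\ge(1-O(1/t'))\,\Lambda(t').$$

As $j=O(\ln t')$, for large $k$ we can take $t'=k-O(\ln k)$. The bound on $\Lambda'$ then gives

$$\rho_k\ge\frac{\Lambda(t)}{V(t)}-O\Bigl(\frac{\ln 2k}{k}\Bigr)\qquad(k\le t\le k+1).$$

For bounded $k$ this is trivial. The errors are summable with weights $1/k$, so

$$\sum_{k=a}^b\frac{\rho_k}k\ge\int_a^{b+1}\frac{\Lambda(t)}{V(t)}\frac{dt}t-O(1).\tag{1}$$

Next we average over $\theta$. Fix $t$, choose $j$ with $y_{j-1}\le t<y_j$, and put $t_0=1/(r-1)$. The variable $\tau=t/x_j$ has density $1/(L\tau)$ on $[t_0,t_0+1)$, whatever $t$ is. Given $\tau$, let $\lambda=1/\tau$ with probability $\tau-t_0$, and let $\lambda=1/(r\tau)$ otherwise. Then $\mathbb E\Lambda(t)=\mathbb EV(\lambda t)$.

Integrating by parts, with boundary terms that cancel, we get for every exponent $\beta\in(0,1)$

$$\mathbb E\lambda^\beta=\frac1L\int_{t_0}^{t_0+1}\frac{r^{-\beta}+(\tau-t_0)(1-r^{-\beta})}{\tau^{1+\beta}}\,d\tau=\frac{1-r^{-\beta}}{\beta L}\int_{t_0}^{t_0+1}\frac{d\tau}{\tau^{\beta}}=J(\beta,L).\tag{2}$$

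The hypothesis of the lemma therefore says that $\mathbb E[\lambda^\beta\ln\lambda]=0$.

The function $\varphi(x)=\ln V(e^x)$ is 1-Lipschitz. With $z=\ln\lambda$, the inequality $e^w\ge1+w$ gives

$$\frac{V(\lambda e^x)}{V(e^x)}\ge\lambda^\beta\bigl(1+\varphi(x+z)-\varphi(x)-\beta z\bigr).$$

For $x'=\ln a$ and $x''=\ln(b+1)$ we also have

$$\int_{x'}^{x''}\bigl(\varphi(x+z)-\varphi(x)\bigr)dx=\int_0^z\bigl(\varphi(x''+w)-\varphi(x'+w)\bigr)dw\ge z\bigl(\varphi(x'')-\varphi(x')\bigr)-z^2 .$$

Integrate the first inequality over $[x',x'']$ and take expectations. All multiples of $\lambda^\beta z$ vanish. Hence the integral in (1) has expectation at least $J(\beta,L)(x''-x')-\mathbb E[\lambda^\beta z^2]$. Finally, $z$ is bounded in terms of $r$, and $x''-x'\ge H(a,b)-1$. □

For $r=8$ the algorithm also keeps the guarantee of the greedy ordering, in expectation.

**Lemma 4.** *If $r=8$, then $\mathbb E\rho_k>1-1/e$ for every $k\ge1$.*

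*Proof.* Let $i$ be the last index with $x_i<k$. Then $i\ge1$, and $z=x_i/k$ has density $1/(z\ln8)$ on $[1/8,1)$. Also $K_j\le k\le K_{i+1}$ for $j\le i$. Put $Q=\prod_{j=0}^i(1-K_j/k)$. We claim that

$$1-\rho_k\le Q-\frac{Q\,(k-s_i)^+}{K_{i+1}}+\Bigl(1-\frac1k\Bigr)\frac{(s_i-k)^+}{k}.\tag{3}$$

For $s_i\le k$ this follows by applying Lemma 1 to each batch. For $s_i>k$, Lemma 1 gives $1-\rho_k\le\prod_{j=0}^i(1-m_j/k)$, where $m_j$ counts the steps of batch $j$ among the first $k$ steps. The first nonempty batch is complete, so this product shares with $Q$ a factor of at most $1-1/k$. The remaining factors lie in $[0,1]$, and their differences sum to $(s_i-k)/k$. This proves (3).

Given $\theta$, the $K_j$ are independent with means $x_j$. In each of $K_0,\dots,K_i$ separately, $Q$ is affine and $Q\,(k-s_i)^+$ is convex. The function $1/K_{i+1}$ is convex too. So by Jensen's inequality the first two terms of (3) have conditional expectation at most their value at $K_j=x_j$. Keeping two factors of $Q$ and using $\sum_{j\le i}x_j\le8x_i/7$, we bound their expectation by

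$$\frac1{\ln8}\int_{1/8}^1(1-z)\Bigl(1-\frac z8\Bigr)\Bigl(1-\Bigl(\frac1{8z}-\frac17\Bigr)^+\Bigr)\frac{dz}z=1-\frac{\frac{13659}{7168}-\frac{127}{448}\ln7}{\ln 8}<0.3490 .$$

For the last term, note that $s_i\le K_i+N$, where

$$N=\sum_{h\ge1}\lfloor k8^{-h}+U_{i-h}\rfloor$$

and the $U_j$ with $j<0$ are further independent uniform variables. The variable $N$ is independent of $(z,U_i)$. Put $w=N/k$. Since $(K+N-k)^+$ is linear in $K$ between consecutive integers, averaging $(K_i+N-k)^+/k$ over $U_i$ gives $(z+w-1)^+$. Moreover,

$$\int_{1/8}^1(z+w-1)^+\frac{dz}z\le w^2 .$$

Indeed, for $w\le1$ the integrand is at most $w$ and vanishes outside an interval of length $w$. For $w\ge1$ the integral equals $7/8+(w-1)\ln8$, which is less than $w^2$.

The mean of $N$ is $k/7$. Its variance is at most $k/7$, and equals $k/7-k^2/63$ when $k\le8$. Therefore $(1-1/k)\,\mathbb Ew^2$ equals $(1-1/k)(2/441+1/(7k))$ for $k\le8$, and is at most $1/49+1/63$ for $k\ge9$. In both cases it is below $0.038$. Altogether,

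$$\mathbb E(1-\rho_k)<0.3490+0.038/\ln8<0.3673<1/e.\qquad\square$$

The last tool says that switching between orderings has bounded cost. Define the *deficit* of an ordering $\pi$ by

$$\Gamma_\pi(a,b)=\sum_{k=a}^b\frac{1-\rho_k}k .$$

It is finite also for $b=\infty$, because $\rho_k=1$ for $k\ge n$.

**Lemma 5.** *For any orderings $\pi,\pi'$ and any $1\le a\le b$, there is an ordering $\pi''$ such that*

$$\begin{aligned}\Gamma_{\pi''}(1,a-1)&\le\Gamma_\pi(1,a-1),\\ \Gamma_{\pi''}(a,a+b)&\le\Gamma_{\pi'}(a,b)+2,\\ \Gamma_{\pi''}(a+b+1,\infty)&\le\Gamma_\pi(b+1,\infty)+2.\end{aligned}$$

*Proof.* Concatenate the first $a$ steps of $\pi$, the first $b$ steps of $\pi'$, and all of $\pi$. The first inequality is immediate.

Suppose that a prefix of length $k$ and ratio $\rho$ is contained in the new prefix of length $k+D$. Since $v_k/v_{k+D}\ge k/(k+D)$, position $k+D$ contributes at most

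$$\frac{1-\rho}k+\frac D{(k+D)^2}$$

to the new deficit. The second terms sum to at most 1 over $k\ge1$. Use this for $\pi'$ with $D=a$ and $a\le k\le b$, and for $\pi$ with $D=a+b$ and $k>b$. The remaining positions form the ranges $[a,2a-1]$ and $[a+b+1,a+2b]$, each of which contributes at most 1. □

## 4 Case Study: Matching Bounds for Superpattern Estimates

We turn to the setting of [1, Theorem 3]. The patterns carry a partial order such that $p\preceq q$ implies $fr(p)\ge fr(q)$. The estimates and the loss are

$$\psi(p,\mathcal S)=\max\bigl(\{0\}\cup\{fr(q):q\in\mathcal S,\ p\preceq q\}\bigr),\qquad\ell(\mathcal S)=\sum_{p\in\mathcal P}f\bigl(|fr(p)-\psi(p,\mathcal S)|\bigr).\tag{4}$$

In [1] the function $f$ is convex and strictly increasing. We need only that it is nondecreasing. Put $w_{pq}=f(fr(p))-f(fr(p)-fr(q))\ge0$ if $p\preceq q$, and $w_{pq}=0$ otherwise. Then $\Delta(\mathcal S)=\sum_p\max_{q\in\mathcal S}w_{pq}$, which is monotone and submodular.

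Below, $C$ denotes an absolute constant.

**Theorem 1.** *Let $\Delta$ be monotone and submodular, for instance given by (4) with $f$ nondecreasing. There is an ordering of $\mathcal P$ such that*

$$A(a,b)\ge c_*-\frac C{H(a,b)}\qquad\text{for all }1\le a\le b.$$

*Any ordering that maximizes $A(1,n)$ has this property.*

*Proof.* Such an ordering $\pi$ minimizes $\Gamma_\pi(1,\infty)$. Fix $a\le b$. By Lemmas 2 and 3, some outcome $\pi'$ of the algorithm with $r=e^{L_*}$ has $\Gamma_{\pi'}(a,b)\le(1-c_*)H(a,b)+O(1)$. Add the three inequalities of Lemma 5 and use the minimality of $\pi$. This gives $\Gamma_\pi(a,b)\le\Gamma_{\pi'}(a,b)+4$. □

**Theorem 2.** *Under the same assumptions, ORDER-IN-BATCHES with $r=8$ satisfies*

$$\mathbb E\rho_k>\frac{e-1}e\quad\text{for all }k\ge1,\qquad\mathbb EA(a,b)\ge0.848-\frac C{H(a,b)}\quad\text{for all }1\le a\le b.$$

*Proof.* Combine Lemmas 2(ii), 3 and 4. □

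We now show that $c_*$ is optimal. For the rest of this section, $\beta=\beta_*$ and $L=L_*$.

Fix $b$, and consider the points $(h,\omega)$, where the *level* $h$ lies in $\{1,\dots,b\}$ and $\omega\in\prod_{K=1}^b\{1,\dots,K\}$. Give $(h,\omega)$ the weight $(h^\beta-(h-1)^\beta)/b!$. For $1\le K\le b$, the sets of *type* $K$ are

$$\{(h,\omega):h\le K,\ \omega_K=i\},\qquad i=1,\dots,K.$$

They partition the first $K$ levels, whose total weight is $K^\beta$.

For a sequence of $b$ distinct sets, let $F_k$ be the weight covered by the first $k$ sets, and put

$$\Phi=\sum_{k=1}^bF_k\,k^{-1-\beta}.$$

Sets of type at most $k$ cover weight at most $k^\beta$ together, and each other set has weight at most $k^{\beta-1}$. Hence $F_k\le2k^\beta$.

**Lemma 6.** *Some sequence maximizing $\Phi$ has nondecreasing types.*

*Proof.* If a family has $\nu_K$ sets of each type $K$, the uncovered weight on level $h$ is

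$$q_h(\nu)=(h^\beta-(h-1)^\beta)\prod_{K\ge h}(1-\nu_K/K).$$

So only the types matter. A further set of type $K$ adds

$$\mu_K(\nu)=\frac{1}{K-\nu_K}\sum_{h\le K}q_h(\nu).$$

Take the maximizer whose sequence of types is lexicographically largest. Suppose that positions $i$ and $i+1$ have types $K>K'$, and let $\nu$ count the sets before position $i$. Then $\mu_K(\nu)\ge\mu_{K'}(\nu)$, since otherwise exchanging the two sets would increase $\Phi$.

This inequality persists when sets of types other than $K,K'$ are added. Such additions multiply each $q_h$ by a nonnegative factor that is nondecreasing in $h$. They therefore multiply $\mu_K$ and $\mu_{K'}$ by the $q$-weighted averages of these factors over $h\le K$ and $h\le K'$, respectively. The first average is at least the second. (If $\mu_{K'}(\nu)=0$, there is nothing to prove.)

From position $i$ on, refill the positions of types $K$ and $K'$ with sets of type $K$ while any remain, and with sets of type $b$ afterwards. There are enough sets of type $b$, because the sequence has length $b$.

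No $F_k$ decreases. If the new prefix contains all sets of type $K$, it covers everything that types $K$ and $K'$ can cover. Otherwise, evaluate both prefixes by adding the sets in the refilled positions last. Just before they are added, we have $\mu_K\ge\mu_{K'}$. Each new set adds exactly this $\mu_K$, since sets of one type are disjoint, while each old set adds at most $\mu_K$.

The new sequence is thus a maximizer. It is lexicographically larger, a contradiction. □

The next lemma bounds the contribution of a run of sets of one type by a quantity that telescopes. Let

$$\eta(z)=\frac z{e^z-1}=\frac{d\ln g(z)}{d\ln z},\qquad G(d)=\frac{g(\gamma d)}{\gamma\,g(d)^\gamma}.$$

The function $\eta(z)=\frac z2\coth\frac z2-\frac z2$ is decreasing and convex. The derivative of $\ln G$ with respect to $\ln d$ is $\eta(\gamma d)-\gamma\eta(d)$, which decreases in $d$ by this convexity. Hence $\ln g$ and $\ln G$ are concave functions of the logarithms of their arguments.

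Put $\eta_*=\eta(\beta L)$. By Lemma 2, $1.4\le\beta L\le1.482$, so $0.435\le\eta_*\le0.459$.

**Lemma 7.** *Let $s,F,m>0$, $K\ge m$ and $0\le\sigma\le(K^\beta-F)/K$. Put $z=\ln(1+\sigma m/F)$ and $d=\ln(1+m/s)$. Then*

$$\sigma\int_s^{s+m}t^{-\beta}dt\le c_*\bigl(\eta_*z+(1-\eta_*)\beta d\bigr).\tag{5}$$

*Proof.* The left side equals $\sigma m^\gamma G(d)$. We have $c_*=g(\beta L)G(L)/(\beta L)$, and $\partial_LJ=0$ says that $\eta(\gamma L)-\gamma\eta(L)=1-\eta_*$. The two concavity statements therefore give the tangent bounds

$$g(z)\le T(z):=g(\beta L)\Bigl(\frac z{\beta L}\Bigr)^{\eta_*},\qquad G(d)\le G(L)\Bigl(\frac dL\Bigr)^{1-\eta_*}.$$

Thus $T(z)G(d)\le c_*z^{\eta_*}(\beta d)^{1-\eta_*}$. By the weighted AM–GM inequality, (5) holds whenever

$$\sigma m^\gamma\le T(z).\tag{6}$$

For fixed $s,F,m$, the left side of (5) minus the right side is convex in $\sigma$ and negative at $\sigma=0$. So we may assume that $\sigma$ is the maximum of $(K^\beta-F)/K$ over real $K\ge m$. At the maximum, either $K=m$ or $F=\gamma K^\beta$.

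If $K=m$, then $\sigma m^\gamma=g(z)$ and (6) holds. Otherwise put $\alpha=m/K\in(0,1)$, so that

$$\sigma m^\gamma=\beta\alpha^\gamma,\qquad z=z(\alpha)=\ln(1+\alpha\beta/\gamma).$$

Since $\beta\ge0.63$, we have $z(0.4)>0.519$.

*Case $\alpha\ge0.4$.* The derivative of $\ln z(\alpha)$ with respect to $\ln\alpha$ is $g(z)/z$, which decreases. Hence $\ln T(z(\alpha))-\ln(\beta\alpha^\gamma)$ is concave in $\ln\alpha$, and it suffices to check (6) at the endpoints. At $\alpha=1$ it holds because $\beta=g(z(1))$. For $\alpha=0.4$, note that to the left of $1.4$ the tangent bound at $\beta L\ge1.4$ lies above the tangent bound at $1.4$. So

$$T(z(0.4))\ge g(1.4)\Bigl(\frac{0.519}{1.4}\Bigr)^{\eta(1.4)}>0.478>0.65\cdot0.4^{0.35}\ge\beta\cdot0.4^\gamma.$$

*Case $\alpha<0.4$.* Concavity of $z(\alpha)$ gives $z\ge1.29\alpha$. Hölder's inequality gives $\int_s^{s+m}t^{-\beta}dt\le m^\gamma d^\beta$, so the left side of (5) is at most $0.65\,\alpha^\gamma d^\beta$. By AM–GM with weights $\gamma$ and $\beta$, the right side is at least

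$$c_*\Bigl(\frac{\eta_*z}\gamma\Bigr)^\gamma\bigl((1-\eta_*)d\bigr)^\beta\ge0.85\Bigl(\frac{0.435\cdot1.29}{0.37}\Bigr)^{0.35}0.541^{0.65}\,\alpha^\gamma d^\beta>0.659\,\alpha^\gamma d^\beta.\qquad\square$$

**Theorem 3.** *Let $f$ be nondecreasing with $f(0)<f(1)$, and let $1\le a\le b$. There is a partially ordered pattern collection such that, under (4), every ordering satisfies*

$$A(a,b)\le c_*+\frac C{H(a,b)}.$$

*Proof.* We first show that every sequence of $b$ sets has $\Phi\le c_*\ln b+O(1)$. By Lemma 6 we may assume that the types are nondecreasing. We may also assume that the first set has type 1. Indeed, prepending that set and dropping the last one lowers $\Phi$ by at most $O(1)$, because $F_k\le2k^\beta$. Thus $F_1=1$.

Let $F(t)$ interpolate the $F_k$ linearly. Then $0\le F'(t)\le1$ and $F(t)\le2t^\beta$, so

$$\Phi=\int_1^bF(t)\,t^{-1-\beta}dt+O(1)=\frac1\beta\int_1^bF'(t)\,t^{-\beta}dt+O(1).$$

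Consider a maximal run of $m\le K$ sets of type $K$ following position $s\ge1$. The earlier sets lie in the levels below $K$ and do not depend on $\omega_K$. Hence each set of the run adds exactly $(K^\beta-F_s)/K$. Lemma 7 applies with $z=\ln(F_{s+m}/F_s)$ and $d=\ln((s+m)/s)$. Summing over the runs and using $F_b\le b^\beta$, we obtain

$$\Phi\le\frac{c_*}\beta\bigl(\eta_*\ln F_b+(1-\eta_*)\beta\ln b\bigr)+O(1)\le c_*\ln b+O(1).$$

Next we turn the set system into patterns. Replace each point of weight $w$ by $\lceil Mw\rceil$ minimal patterns. For each set, add one pattern lying above exactly the copies of its points. Give all patterns frequency 1.

Then $\Delta(\mathcal S)/(f(1)-f(0))$ counts the patterns below or equal to a member of $\mathcal S$. As $M\to\infty$, this count divided by $M$ tends to the weight covered by the sets in $\mathcal S$, uniformly for $|\mathcal S|\le b$. The $k$ sets of type $k$ cover weight $k^\beta$. Replacing the minimal patterns among the first $b$ positions by unused sets lowers no covered weight. Hence, for large $M$, every ordering $\pi''$ has $\sum_{k\le b}\rho_k/k\le c_*\ln b+O(1)$. Equivalently,

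$$\Gamma_{\pi''}(1,b)\ge(1-c_*)H(1,b)-O(1).$$

This proves the theorem for $a=1$. For $a>1$, let $\pi'$ be any ordering and let $\pi$ be the ordering of Theorem 1. Lemma 5 gives an ordering $\pi''$ with

$$\Gamma_{\pi''}(1,b)\le(1-c_*)H(1,a-1)+\Gamma_{\pi'}(a,b)+O(1).$$

Therefore $\Gamma_{\pi'}(a,b)\ge(1-c_*)H(a,b)-O(1)$. □

**Corollary 1.** *Let $f$ be as in Theorem 3 and let $c>c_*$. There is a partially ordered pattern collection on which no random ordering has $\mathbb E\rho_k\ge c$ for all $k$.*

*Proof.* Such a random ordering would have $\mathbb EA(1,b)\ge c$, contradicting Theorem 3 for large $b$. □

## 5 Evaluating the Constants

It remains to prove Lemma 2. Here $\beta$ and $L$ are variables again. Differentiation gives

$$D_1:=\partial_\beta\ln J=\frac{1-\eta(\gamma L)}\gamma-\frac{1-\eta(\beta L)}\beta+\ln g(L),$$

$$D_2:=L\,\partial_L\ln J=\eta(\beta L)+\eta(\gamma L)-\gamma\eta(L)-1.$$

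| $\beta$ | $L$ | $D_1$ | $D_2$ | $J$ |
|---|---|---|---|---|
| 0.63 | 2.28 | −0.0023 | | |
| 0.65 | 2.225 | 0.0019 | | |
| 0.63 | 2.225 | | 0.0022 | |
| 0.65 | 2.28 | | −0.0018 | |
| 0.64 | 2.253 | 0.0001 | 0.0000 | 0.85059 |
| 0.68 | $\ln8$ | −0.0108 | | |
| 0.70 | $\ln8$ | 0.0028 | | 0.84821 |

**Table 1.** The values used in the proof of Lemma 2. Each is correct to within one unit in the last place.

*Proof of Lemma 2.* By identity (2), $\ln J$ is convex in $\beta$. It is concave in $\ln L$, since $\eta$ is decreasing and convex and hence $D_2$ decreases in $L$. For $\beta\ge1/2$ we also have

$$L\,\partial_LD_1=\partial_\beta D_2=L\bigl(\eta'(\beta L)-\eta'(\gamma L)\bigr)+\eta(L)>0.$$

The first four rows of Table 1 therefore determine the signs on the sides of the rectangle in (i). We have $D_1<0$ for $\beta=0.63$ and $D_1>0$ for $\beta=0.65$. Likewise $D_2>0$ for $L=2.225$ and $D_2<0$ for $L=2.28$. By the Poincaré–Miranda theorem [9], two continuous functions with these signs on opposite sides of a rectangle have a common zero $(\beta_*,L_*)$ in it.

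By convexity and concavity this zero is a saddle point of $J$. Hence $J(\beta_*,L_*)=c_*$, and

$$J(\beta_*,2.253)\le c_*\le J(0.64,L_*).$$

The tangent bounds for $\ln J$ at $(0.64,2.253)$ and the fifth row give $|\ln c_*-\ln J(0.64,2.253)|<10^{-5}$. This proves (i).

By the last two rows, $D_1(\cdot,\ln8)$ has a zero in $(0.68,0.70)$. By convexity, $J$ is at least $0.8482\,e^{-0.02\cdot0.003}>0.848$ there. This proves (ii). □

## 6 Conclusions

When prefix lengths are weighted harmonically over long ranges and running time is not limited, the best guarantee for pattern ordering is exactly $c_*\approx0.8506$. A batched version of the greedy algorithm comes within $0.003$ of this value while keeping the guarantee $1-1/e$ on each prefix, both in expectation.

Two questions remain. We do not know whether a random ordering can attain expected ratio $c_*$ on every prefix, which would match Corollary 1. Also, Theorem 3 uses a general partial order, so the constant might be larger for complete collections of frequent sets under the absolute error.

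## References

1. Mielikäinen, T., Mannila, H.: The pattern ordering problem. In: Knowledge Discovery in Databases: PKDD 2003. Springer (2003)
2. Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y., Lutz, A.: Incremental submodular maximization: better than greedy. arXiv:2606.28558 (2026)
3. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions I. Mathematical Programming **14** (1978) 265–294
4. Feige, U.: A threshold of $\ln n$ for approximating set cover. Journal of the ACM **45** (1998) 634–652
5. Bernstein, A., Disser, Y., Groß, M.: General bounds for incremental maximization. arXiv:1705.10253 (2017)
6. Disser, Y., Klimm, M., Schewior, K., Weckbecker, D.: Incremental maximization via continuization. In: ICALP 2023
7. Rubinstein, A., Zhao, J.: Budget-smoothed analysis for submodular maximization. In: ITCS 2022. arXiv:2102.05782
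8. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Incremental medians via online bidding. Algorithmica **50** (2008) 455–478
9. Kulpa, W.: The Poincaré–Miranda theorem. American Mathematical Monthly **104** (1997) 545–550
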